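# The Gaussian Kyle model with imperfect information, risk aversion and public news

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kyle model of Chhaibi, Ekren and Noh, part of the asset value is unknown to a risk-averse informed trader and is announced at maturity. We let this part come out gradually as public news, and keep their indifference pricing condition. For every Lipschitz, strictly decreasing schedule of residual variance, and under an explicit upper bound on the risk aversion, we construct an equilibrium from a matrix obstacle problem. In this equilibrium the signal is fully revealed by maturity, the trader is not indifferent to the timing of her orders, and she begins by trading against her signal if its variance is small enough.

**Contents.** 1. Introduction · 2. Model · 3. Main result · 4. An optimality criterion · 5. The obstacle problem · 6. Proofs

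## 1. Introduction

The continuous-time models of Kyle [Kyl85] and Back [Bac92] rest on an indifference property: any continuous finite variation strategy that brings the price to the right terminal value is optimal for the informed trader. This property survives exponential utility [Bar02, Cho03, BE23]. Chhaibi, Ekren and Noh [CEN25] showed that it also survives a residual risk $G$ that the trader does not observe, when the market maker quotes his estimate of her indifference price as in [BCDF+18, CENV22]. Her problem then reduces to a terminal one, solved by optimal transport. In their equilibrium the signal is only partly revealed.

That reduction works because nobody learns anything about $G$ before maturity. We ask what happens if $G$ is revealed gradually by public news. The trader then bears risk on her position at every instant, and must weigh hiding her orders early against carrying inventory for longer.

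Let $\varepsilon_t$ be the variance of $G$ that remains at time $t$. We assume that it is Lipschitz and strictly decreasing, and that the risk aversion satisfies the explicit bound (3.1). We construct an equilibrium, with orders absolutely continuous before maturity, which has the following properties.

- The signal is fully revealed at maturity, however slow the news and however much of the residual risk is left for the final announcement.
- At a deterministic time $t_0<T$, the market maker learns exactly one linear combination of the signal and the position. Every best response obeys a position rule on a set of times of positive measure.
- Suppose that $\varepsilon$ is convex and $C^2$, as for news at a constant rate, and that a stronger bound holds. Then Kyle's feedback rule is the only optimal way to trade after $t_0$.
- If the variance of the signal is small enough, the trader at first sells on good signals and buys on bad ones.

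Our method replaces the transport problem by an obstacle problem. The market maker's $2\times2$ posterior covariance must stay positive semidefinite, and the multiplier of this constraint is the trader's cost of leaving her equilibrium position. The main difficulty is that the constraint could bind in two ways, and only one of them corresponds to a finite variation strategy. We exclude the other by a maximum principle.

The closest work on inventory risk is that of Vayanos [Vay01], who studies a stationary model with private endowment shocks. As trading becomes frequent he finds two phases, the first of vanishing length, and he also finds round trips. Two regimes separated by an endogenous time appear in [CS10], for a risk-neutral trader with a random deadline. In [CKL23], a terminal constraint leads the market maker to track the trader's position as a second state variable, as he does here. In [BD21], the timing of orders is pinned down by transaction costs, which we do not have. In [ENV26], market depth is identified with a matrix multiplier for a terminal constraint on the posterior covariance. Our constraint binds before maturity, and risk aversion makes the equation for the multiplier nonlinear.

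Section 2 describes the model and Section 3 states the results. Section 4 gives the optimality criterion, and Section 5 solves a relaxed obstacle problem. The remaining proofs are in Section 6.

### 1.1. Notations

We write $e_2=(0,1)^\top$, $I$ for the identity matrix, and $\preceq$ for the order on symmetric matrices. A prime denotes an almost everywhere time derivative. The positive constants $c,C$ may change from line to line.

## 2. Model

Fix $T,\sigma,\gamma>0$ and a Lipschitz, strictly decreasing function $\varepsilon:[0,T]\to[0,\infty)$. Consider Brownian motions $B,\bar B$ and variables
$$\Xi\sim\mathcal N(m_\Xi,\sigma_\Xi^2),\qquad \beta\sim\mathcal N(m_\beta,\sigma_\beta^2),\qquad \bar G\sim\mathcal N(0,\varepsilon_T),$$
all independent, with $\sigma_\Xi,\sigma_\beta>0$. The public news and the fundamental value are
$$G_t=\int_0^t|\varepsilon_s'|^{1/2}d\bar B_s,\qquad V_f=\Xi-G_T-\bar G .$$
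The model of [CEN25] corresponds to a constant $\varepsilon$.

The noise traders hold $Z_t=\sigma B_t$. The informed trader has the signal $\Xi$, the endowment $\beta$ and absolute risk aversion $\gamma$. Her cumulative demand is $X$ and her position is $H=\beta+X$. Her filtration $\mathcal F$ is generated by $(\Xi,\beta,Z,G)$. The market maker's filtration $\mathcal F^{Y,G}$ is generated by the total demand $Y=X+Z$ and the news. Both are augmented. We set
$$K_t=\gamma\varepsilon_t,\qquad \kappa_t=-K_t',\qquad \mathbf k_t=(1,-K_t)^\top .$$

### 2.1. Statement of the problem

**Definition 2.1.** A *linear pricing rule* is given by a deterministic function $\mathbf r=(\ell,r)^\top\in L^2(0,T)$, continuous on $[0,T)$, through
$$\begin{pmatrix}\hat\Xi_t\\ \hat H_t\end{pmatrix}=\begin{pmatrix}m_\Xi\\ m_\beta\end{pmatrix}+\int_0^t\mathbf r_s\,dY_s,\qquad P_t=\hat\Xi_t-G_t-K_t\hat H_t .$$
Its price impact (Kyle's lambda) is $\lambda=\mathbf k^\top\mathbf r$.

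**Definition 2.2.** A continuous $\mathcal F$-semimartingale $X$ on $[0,T)$ with $X_0=0$ is *admissible* if $H,\hat\Xi,\hat H$ and $\int_0^\cdot H\,dP$ have finite a.s. limits at $T$, and
$$\sup_{t<T}\mathbb E\big[e^{c(H_t^2+\hat\Xi_t^2+\hat H_t^2)}\big]<\infty\quad\text{for some }c>0 .$$

The last condition takes the place of the Novikov condition in [CEN25]. Every strategy with a bounded trading rate is admissible. The terminal wealth is
$$\mathcal W_T=H_T(V_f-P_T)+\int_0^TH_t\,dP_t+\beta P_0 .$$

**Definition 2.3.** A linear pricing rule and an admissible $X^*$ form an *equilibrium* if:

1. $X^*$ maximizes $\mathbb E[-e^{-\gamma\mathcal W_T}\mid\mathcal F_0]$ among admissible strategies;
2. when $X^*$ is used,
$$P_t=\mathbb E\Big[V_f-K_TH_T-\int_t^T\kappa_sH_s\,ds\ \Big|\ \mathcal F_t^{Y,G}\Big],\qquad t\le T. \tag{2.1}$$

The variable in (2.1) is the payoff of a share held from $t$ to maturity, less the trader's marginal risk charge. For constant $\varepsilon$, this is the rationality condition of [CEN25]. It differs from Kyle's zero-profit condition, which we do not treat.

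## 3. Main result

Our standing assumption is
$$\gamma\Theta\le\frac12,\qquad\text{where}\quad \Theta:=\sigma\sqrt T\Big(\sigma_\Xi+\gamma\varepsilon_0\sqrt{\sigma_\beta^2+\sigma^2T}\Big). \tag{3.1}$$
The two terms in $\Theta$ measure the speculative motive and the inventory motive. Their ratio is unrestricted, so the inventory motive need not be a small perturbation. After the time change $t\mapsto\sigma^2t$, we take $\sigma=1$ from now on.

### 3.1. Construction of an equilibrium

We look for a finite measure $N$ on $[0,T]$ with values in the positive semidefinite $2\times2$ matrices, matrices $\Gamma_t\succeq0$, and a function $\mathbf v=(\ell,-\rho)^\top\in L^2(0,T)$. Writing $\mathbf r=\mathbf v+e_2$ and $\mathbf g=\Gamma\mathbf r$, we require
$$\Gamma_t=N([t,T])-\int_t^T\gamma\,\mathbf g_s\mathbf g_s^\top ds, \tag{3.2}$$
$$\Gamma_t\mathbf v_t=\mathbf k_t\quad(t<T), \tag{3.3}$$
$$\Sigma_t:=\begin{pmatrix}\sigma_\Xi^2&0\\0&\sigma_\beta^2\end{pmatrix}+\int_0^t(e_2e_2^\top-\mathbf v_s\mathbf v_s^\top)\,ds\succeq0,\qquad \Sigma\,dN=0 . \tag{3.4}$$
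By (3.3),
$$\mathbf g=(g_1,g_2)^\top=(1+\Gamma_{12},\ \Gamma_{22}-K)^\top,\qquad R:=\mathbf r^\top\Gamma\mathbf r=\lambda+g_2,\qquad \mathbf k^\top\mathbf v=\lambda+K .$$
As long as $S:=\Sigma_{11}$ is positive, define
$$h=\frac{\Sigma_{12}}S,\qquad D=\Sigma_{22}-h^2S,\qquad \mathbf n=(-h,1)^\top,\qquad \zeta=-\mathbf n^\top\mathbf v=\rho+h\ell .$$
Then $h_0=0$, $D_0=\sigma_\beta^2$, and
$$S'=-\ell^2,\qquad h'=\frac{\ell\zeta}S,\qquad D'=1-\zeta^2 . \tag{3.5}$$
We call $\mathcal C=\{t<T:\ S_t>0,\ D_t=0\}$ the *contact set*. The next lemma is proved in Section 6.1.

**Lemma 3.1.** *Under (3.1), the system (3.2)–(3.4) has a solution with the following properties on $[0,T)$.*

1. *$\Gamma\succ0$, $S>0$, $\Gamma_{12}\le0$, $g_2<0$ and $\lambda>0$.*
2. *$dN=\nu\,\mathbf n\mathbf n^\top dt$, where $\nu\ge0$ is locally bounded, vanishes outside $\mathcal C$, and satisfies $\int_a^T\nu>0$ for all $a<T$. In particular $t_0:=\min\mathcal C\in(0,T)$.*
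3. *$\zeta>-1$, $\zeta=1$ on $\mathcal C$, and $\sqrt D$ is locally Lipschitz. The function $q$, equal to $(1-\zeta)/\sqrt D$ outside $\mathcal C$ and to $0$ on $\mathcal C$, is locally bounded.*
4. *$\ell>0$ on $[t_0,T)$, and $\{\ell<0\}$ is empty or an interval containing $0$.*

Fix any such solution. The proof of the following theorem is in Section 6.2.

**Theorem 3.2 (Existence of equilibrium).** *Assume (3.1), and take the pricing rule $\mathbf r=\mathbf v+e_2$. Define $X^*$ on $[0,T)$ by*
$$dX_t^*=\theta_t\,dt,\qquad \theta_t=\frac{\ell_t}{S_t}(\Xi-\hat\Xi_t)+q_t\eta_t, \tag{3.6}$$
$$d\eta_t=-\tfrac12q_t^2\eta_t\,dt-q_t\,dZ_t,\qquad \eta_0=(\beta-m_\beta)/\sigma_\beta .$$
*This pair is an equilibrium. The strategy is inconspicuous in the sense of [Cho03], that is, $\mathbb E[\theta_t\mid\mathcal F^{Y,G}_t]=0$. Given $\mathcal F_t^{Y,G}$, the pair $(\Xi,H_t)$ is Gaussian with mean $(\hat\Xi_t,\hat H_t)$ and covariance $\Sigma_t$.*

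**Remark 3.3.** (i) In equilibrium,
$$H_t-\hat H_t=h_t(\Xi-\hat\Xi_t)+\sqrt{D_t}\,\eta_t . \tag{3.7}$$
At contact times, the position is thus a function of the signal and the public history alone. The variable $\eta_t$ stays hidden, so the trader can leave the contact set without an external randomization device.

(ii) The equation for $D$ allows $\zeta=1$ or $\zeta=-1$ on $\mathcal C$. On an interval of contact with $\zeta=-1$, the relation (3.7) would force $X$ to have the martingale part $-2Z$. The main role of (3.1) is to exclude this. We do not claim that the bound is sharp.

(iii) The process $X^*$ is continuous on $[0,T]$. We do not prove that its variation stays finite up to $T$, nor that the equilibrium is unique.

### 3.2. Properties of the equilibrium

Write $x_t=(\Xi-\hat\Xi_t,\ H_t-\hat H_t)^\top$, and let $\mathcal C_0\subset\mathcal C$ be the support of $\nu\,dt$ in $[0,T)$. By Lemma 3.1, $\mathcal C_0$ has positive measure in every interval $(a,T)$. Section 6.3 proves the following.

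**Theorem 3.4 (Properties of the equilibrium).** *Assume (3.1) and consider the equilibrium of Theorem 3.2.*

*(1) The price satisfies $dP_t=\lambda_t\,dY_t-dG_t+\kappa_t\hat H_t\,dt$ and $P_T=\Xi-G_T-K_TH_T$.*

*(2) The signal is fully revealed: $\hat\Xi_T=\Xi$. If $\varepsilon_T>0$, then also $\hat H_T=H_T$.*

*(3) The trader's expected utility is $-e^{-\gamma\Phi}$, where*
$$\Phi=\beta\Xi-\tfrac12K_0\beta^2+\tfrac12x_0^\top\Gamma_0x_0+\tfrac12\int_0^TR_t\,dt .$$
*An admissible $X$ is optimal if and only if, almost surely, $\langle X\rangle=0$, $\Gamma_Tx_T=0$, and*
$$H_t-\hat H_t=h_t(\Xi-\hat\Xi_t)\quad\text{for all }t\in\mathcal C_0 .$$

*(4) If $\varepsilon$ is convex and $C^2$, and $\gamma\Theta\le1/6$, then $\mathcal C_0=[t_0,T)$. Every optimal strategy then satisfies*
$$dX_t=\frac{\ell_t}{S_t}(\Xi-\hat\Xi_t)\,dt\quad\text{on }[t_0,T).$$

*(5) We have $\mathbb E[\theta_t\mid\Xi]=\ell_t(\Xi-m_\Xi)/\sigma_\Xi^2$. If $\sigma_\Xi$ is below a positive threshold depending on the other data, then $\ell<0$ on an initial time interval.*

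**Remark 3.5.** In the equilibrium of [CEN25], the posterior covariance is invertible before $T$, the signal is not fully revealed, and the optimality criterion involves only the terminal state. Each of these three features fails in the equilibrium above, even when $\varepsilon_0-\varepsilon_T$ is arbitrarily small.

## 4. An optimality criterion

We use the change of measure of [CEN25], modified to account for the news.

**Proposition 4.1.** *Take the pricing rule given by Lemma 3.1. For each admissible $X$, there is a probability $\mathbb Q$, equivalent to $\mathbb P$ on $\mathcal F_T$, such that*
$$\mathbb E[-e^{-\gamma\mathcal W_T}\mid\mathcal F_0]=-e^{-\gamma\Phi}\,\mathbb E^{\mathbb Q}[e^{\gamma\Pi}\mid\mathcal F_0],$$
*where*
$$2\Pi=x_T^\top\Gamma_Tx_T+\int_0^T\nu_t(\mathbf n_t^\top x_t)^2dt+\int_0^T\lambda_t\,d\langle X\rangle_t\ \ge0 .$$

*Proof.* Set
$$U_t=\beta P_0+\int_0^tH\,dP+H_t(\Xi-G_t-P_t)-\tfrac12K_tH_t^2 .$$
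Integrating out $\bar G$ gives $\mathbb E[e^{-\gamma\mathcal W_T}\mid\mathcal F_T]=e^{-\gamma U_T}$. Integration by parts gives
$$dU=-H\,dG+\tfrac\kappa2H^2dt+\mathbf k^\top x\,dX-\lambda\,d\langle X,Y\rangle-\tfrac K2\,d\langle X\rangle .$$
Since $dx=-\mathbf v\,dX-\mathbf r\,dZ$, equations (3.2) and (3.3) give
$$\begin{aligned}d\big(\tfrac12x^\top\Gamma x\big)={}&-\mathbf k^\top x\,dX-\mathbf g^\top x\,dZ+\tfrac12\big[\gamma(\mathbf g^\top x)^2-\nu(\mathbf n^\top x)^2+R\big]dt\\&+\tfrac12(\lambda+K)\,d\langle X\rangle+\lambda\,d\langle X,Z\rangle .\end{aligned}$$
With $\mathcal M=\int H\,dG+\int\mathbf g^\top x\,dZ$, the sum is
$$d\big(U+\tfrac12x^\top\Gamma x\big)=-d\mathcal M+\tfrac\gamma2d\langle\mathcal M\rangle+\tfrac12\big[R-\nu(\mathbf n^\top x)^2\big]dt-\tfrac\lambda2d\langle X\rangle . \tag{4.1}$$
Letting $t\uparrow T$, we obtain
$$e^{-\gamma U_T}=e^{-\gamma\Phi}\,e^{\gamma\Pi}\,\exp\big(\gamma\mathcal M_T-\tfrac{\gamma^2}2\langle\mathcal M\rangle_T\big).$$
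The functions $\varepsilon'$ and $\mathbf g$ are bounded. By admissibility and Jensen's inequality, Novikov's condition holds on all short enough intervals. The stochastic exponential is therefore a martingale [KS91, Corollary 3.5.14], and it defines $\mathbb Q$. ∎

## 5. The obstacle problem

This section does not use (3.1). We first allow the risk aversion in (3.2) to switch off.

**Definition 5.1.** A *relaxed solution* solves (3.2)–(3.4) with the constant $\gamma$ in (3.2) replaced by a measurable $\gamma_t\in[0,\gamma]$ such that, almost everywhere, $\gamma_t=\gamma$ on $\{g_2<0\}$ and $\gamma_t=0$ on $\{g_2>0\}$. The function $K$ is unchanged.

**Lemma 5.2.** *Let $\delta,\mu\ge0$, $\Gamma\succeq0$ and $\mathbf v\in L^2$. Assume that (3.2) holds with a coefficient $\gamma_t\in[0,\gamma]$, that $(\Gamma+\delta I)\mathbf v=\mathbf k$, and that $\bar\Sigma=\Sigma+\mu I$ satisfies $\bar\Sigma\succeq0$ and $\bar\Sigma\,dN=0$. Put $\mathcal I=\int_0^T\mathbf k^\top\mathbf v$. Then for $s\le t$,*
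$$\operatorname{tr}(\bar\Sigma_t\Gamma_t)+\int_t^T\big(\Gamma_{22}+\gamma_u\,\mathbf g^\top\bar\Sigma\mathbf g\big)du=\int_t^T\mathbf v^\top\Gamma\mathbf v\,du\le\int_t^T\mathbf k^\top\mathbf v\,du\le\mathcal I, \tag{5.1}$$
$$\Gamma_t\preceq e^{4\gamma\mathcal I}\Gamma_s,\qquad \operatorname{tr}N([0,T])\le\frac{\mathcal Ie^{4\gamma\mathcal I}}{\min(\sigma_\Xi^2,\sigma_\beta^2)}, \tag{5.2}$$
$$\int_s^T\mathbf k\mathbf k^\top du\preceq\mathcal Ie^{4\gamma\mathcal I}(\Gamma_s+\delta I). \tag{5.3}$$
*If $\mu=0$, then $\int_0^T\ell^2\le\sigma_\Xi^2$, $\int_0^T\rho^2\le\sigma_\beta^2+T$, and $\mathcal I\le\Theta$.*

*Proof.* For (5.1), differentiate $\operatorname{tr}(\bar\Sigma\Gamma)$ and use $\bar\Sigma\,dN=0$, including at $T$.

Since $R=\mathbf r^\top\Gamma\mathbf r\le2\mathbf v^\top\Gamma\mathbf v+2\Gamma_{22}$, we get $\int_0^TR\le4\mathcal I$. By Cauchy–Schwarz, $\mathbf g\mathbf g^\top\preceq R\,\Gamma$. Gronwall's lemma gives the first part of (5.2), and also
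$$\operatorname{tr}N([0,T])=\operatorname{tr}\Gamma_0+\int_0^T\gamma_t|\mathbf g|^2dt\le e^{4\gamma\mathcal I}\operatorname{tr}\Gamma_0 .$$
We bound $\operatorname{tr}\Gamma_0$ by (5.1) at $t=0$.

For (5.3), integrate $\mathbf k\mathbf k^\top\preceq(\mathbf k^\top\mathbf v)(\Gamma+\delta I)$ and use (5.2). The last claims follow from $\Sigma_T\succeq0$ and $\mathbf k^\top\mathbf v=\ell+K\rho$. ∎

As $K$ is strictly decreasing, the left side of (5.3) is positive definite for $s<T$. Hence, for any relaxed solution, $\Gamma^{-1}$ is locally bounded on $[0,T)$.

**Proposition 5.3.** *A relaxed solution exists.*

*Proof. Step 1: A regularized problem.* Fix $\delta>0$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[0,\infty)$. Given $N$, solve (3.2) backward in time with
$$\mathbf v=(\Gamma+\delta I)^{-1}\mathbf k,\qquad \mathbf g=\Gamma(\mathbf v+e_2),\qquad \gamma_t=\gamma\chi(\Gamma_{22}-K).$$
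The integrand is locally Lipschitz in $\Gamma$, and it equals $A\Gamma+\Gamma A^\top$ with $A=\frac12\gamma_t\mathbf g\mathbf r^\top$. By variation of constants, $\Gamma$ stays positive semidefinite. It is dominated by $N([0,T])$, so it exists on $[0,T]$. Let $\Sigma[N]$ be given by the formula in (3.4).

Let $\mathcal K$ be the set of measures $N$ with $\operatorname{tr}N([0,T])\le m$. It is convex, weak* compact and metrizable. If $N^j\to N$ in $\mathcal K$, then $N^j([t,T])\to N([t,T])$ for a.e. $t$. Gronwall's lemma gives $\Gamma^j\to\Gamma$ in $L^1$, so $\Sigma[N^j]\to\Sigma[N]$ uniformly.

We use Ky Fan's inequality [Fan72]. If $f(N,\tilde N)$ is lower semicontinuous in $N$, concave in $\tilde N$, and zero on the diagonal of a compact convex set, then some $N$ satisfies $f(N,\cdot)\le0$. Take $f(N,\tilde N)=\int\operatorname{tr}\big(\Sigma[N]\,d(N-\tilde N)\big)$.

For the resulting $N$, let $\mu\ge0$ be the least number such that $\Sigma+\mu I\succeq0$ on $[0,T]$. Optimizing over $\tilde N$ gives $\int\operatorname{tr}(\Sigma\,dN)\le-\mu m$. Thus
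$$0\le\int\operatorname{tr}\big((\Sigma+\mu I)\,dN\big)\le\mu\big(\operatorname{tr}N([0,T])-m\big)\le0 .$$
So Lemma 5.2 applies, and $\mu=0$ unless $\operatorname{tr}N([0,T])=m$. Since $\mathcal I\le\delta^{-1}\int_0^T|\mathbf k|^2$, the bound (5.2) excludes the latter for large $m$. Hence $\mu=0$, $\mathcal I\le\Theta$, and all the bounds of Lemma 5.2 are uniform in $\delta$.

*Step 2: The limit $\delta\to0$.* The functions $\mathbf g^\delta=\mathbf k+\Gamma^\delta e_2-\delta\mathbf v^\delta$ are uniformly bounded. Along a subsequence, $N^\delta\to N$ and $\gamma^\delta_\cdot\to\gamma_\cdot$ weak*, and $\Gamma^\delta\to\Gamma$ outside a countable set.

By (5.3), $\mathbf v^\delta\to\mathbf v=\Gamma^{-1}\mathbf k$ a.e., boundedly on compact subsets of $[0,T)$. Fatou's lemma gives $\mathbf v\in L^2$. Thus (3.2) and (3.3) hold in the limit, and $\gamma_t$ has the properties required in Definition 5.1.

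Also $\Sigma^\delta\to\Sigma$ locally uniformly on $[0,T)$. So $\Sigma\succeq0$, and $\Sigma\,dN=0$ on $[0,T)$. Finally, (5.1) gives $\operatorname{tr}(\Sigma_t^\delta\Gamma_t^\delta)\le C\sqrt{T-t}$. Letting $\delta\to0$ and then $t\uparrow T$ gives $\Sigma_TN(\{T\})=0$. ∎

The next lemma is an analogue of the Lipschitz regularity of multipliers for state constraints [Hag79].

**Lemma 5.4.** *Consider a relaxed solution and put $T_1=\sup\{t\le T:S_t>0\}$. On $[0,T_1)$ we have $dN=\nu\,\mathbf n\mathbf n^\top dt$, with $\nu\ge0$ locally bounded and zero outside $\mathcal C$. Moreover $|1-\zeta^2|\le C\sqrt D$ locally, and*
$$\mathbf r'=\kappa\Gamma^{-1}e_2-\gamma_t\lambda\mathbf r-\nu\zeta\Gamma^{-1}\mathbf n . \tag{5.4}$$

*Proof.* Since $\Sigma\,dN=0$, we have $dN=\mathbf n\mathbf n^\top d\bar\nu$ for a measure $\bar\nu\ge0$ carried by $\mathcal C$.

Let $t\in\mathcal C$ and $\alpha=\bar\nu(\{t\})$. The one-sided limits satisfy $\Gamma_+\mathbf v_+=\Gamma_-\mathbf v_-$, which gives
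$$\zeta_+=(1+\alpha\,\mathbf n^\top\Gamma_+^{-1}\mathbf n)\,\zeta_- .$$
As $D$ has an interior minimum at $t$, (3.5) gives $\zeta_-^2\ge1\ge\zeta_+^2$. Hence $\alpha=0$ and $\zeta_t^2=1$.

So $\Gamma$ is continuous. Differentiating (3.3) gives (5.4), with $d\bar\nu$ in place of $\nu\,dt$. It follows that, locally,
$$d(\zeta^2)=O(1)\,dt+2\,\mathbf n^\top\Gamma^{-1}\mathbf n\,d\bar\nu .$$
Between two contact times $s<t$, the increment of $\zeta^2$ is zero. So $\bar\nu([s,t])\le C(t-s)$, and $\bar\nu$ has a locally bounded density.

Thus $D\ge0$ has a locally Lipschitz derivative, and $D_0>0$. Optimizing $0\le D_t+uD_t'+Cu^2$ over small $u$ gives Glaeser's inequality $|D'|\le C\sqrt D$. ∎

## 6. Proofs

### 6.1. Proof of Lemma 3.1

Take a relaxed solution and work on $[0,T_1)$. Let $\Delta=\det\Gamma$, and let
$$(L,M)=S\,(\Gamma_{11}+h\Gamma_{12},\ \Gamma_{12}+h\Gamma_{22})$$
be the first row of $\Sigma\Gamma$. It tends to $0$ at $T_1$, because $S_{T_1}=0$ if $T_1<T$, and $\Sigma_T\Gamma_T=0$ otherwise.

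Writing $\mathbf v=\ell(1,h)^\top-\zeta e_2$ in (3.3), we get
$$\ell L=S(1+\zeta\Gamma_{12}),\qquad \ell M=S(\zeta\Gamma_{22}-K),\qquad M+KL=\zeta S\Delta, \tag{6.1}$$
$$\Delta\ell=\Gamma_{22}+K\Gamma_{12}=g_2+Kg_1 . \tag{6.2}$$
Put $\omega=(\Sigma\mathbf g)_1=\ell(L+hM)+(1-\zeta)M$, and note that $\omega^2\le S\,\mathbf g^\top\Sigma\mathbf g$. From (3.2)–(3.4),
$$g_1'=\gamma_tg_1g_2+h\nu,\qquad g_2'=\kappa+\gamma_tg_2^2-\nu, \tag{6.3}$$
$$L'=-\ell+\gamma_t\omega g_1,\qquad M'=K\ell+\gamma_t\omega g_2 . \tag{6.4}$$
Define
$$\tilde\ell=\Delta\ell\,e^{-\int_0^t\gamma_sg_2\,ds},\qquad \tilde M=M\,e^{-\int_0^t\gamma_s(1-\zeta)g_2\,ds}.$$
The exponents are bounded, since $\mathbf g$ is bounded and $\int\zeta^2\le\sigma_\beta^2+T$ by (3.5). We have
$$\tilde\ell{}'=\big(-\kappa\Gamma_{12}+(Kh-1)\nu\big)\,e^{-\int_0^t\gamma_sg_2\,ds}, \tag{6.5}$$
$$\tilde M'=\ell\,\big(K+\gamma_t(L+hM)g_2\big)\,e^{-\int_0^t\gamma_s(1-\zeta)g_2\,ds}. \tag{6.6}$$
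Here $0\le L+hM\le\operatorname{tr}(\Sigma\Gamma)\le\Theta$ and $g_2\ge-K$. By (3.1), the middle factor in (6.6) is at least $K/2$. So $\tilde M'$ has the sign of $\ell$.

**Step 1: $M\le0$.** Otherwise $\tilde M$ has a positive maximum at some $s<T_1$. Then $\ell_s\le0$, and $\Gamma_{12}(s)<0$ by (6.2). As $M_0=S_0\Gamma_{12}(0)$, we have $s>0$, and so $\ell_s=0$.

Now (6.2) gives $M=S\Gamma_{12}(1-Kh)$ at $s$, so $Kh>1$ near $s$. By (6.5), $\ell>0$ just after $s$. This contradicts maximality.

**Step 2: $\Gamma_{12}\le0$.** This holds at $0$ by Step 1. Wherever $\Gamma_{12}>0$, Step 1 forces $h<0$. Since $\gamma_tg_2\le0$, (6.3) gives $\Gamma_{12}'\le0$ there, which proves the claim.

By (6.5), $\tilde\ell$ is therefore nondecreasing outside $\mathcal C$. We also have $L>0$. If $\zeta>0$, this follows from the third identity in (6.1). If $\zeta\le0$, the second identity gives $\ell>0$, and then the first gives $L>0$.

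**Step 3: $\zeta>-1$.** Let $z>0$ solve
$$(z^2)'=-2\gamma_tRz^2-\tfrac12\gamma_t^2\,\mathbf g^\top\Sigma\mathbf g,\qquad z_T=\tfrac14 .$$
We have $\gamma_tR=\gamma_t(\lambda+g_2)\le\gamma\,\mathbf k^\top\mathbf v$. By (5.1) and (3.1),
$$z^2\le e^{2\gamma\Theta}\Big(\frac1{16}+\frac{\gamma\Theta}2\Big)\le\frac{5e}{16}<1 .$$
Consider $\Psi=(\zeta+z)S\Delta=M+KL+zS\Delta$. By (6.2) and (6.4), $(M+KL)'=-\kappa L+\gamma_t\omega\Delta\ell$. By (3.2), $\Delta'\le\gamma_tR\Delta$. Hence
$$\frac{\Psi'}\Delta\le\gamma_t\omega\ell-z\ell^2+S(z'+\gamma_tRz)\le\frac{\gamma_t^2}{4z}\big(\omega^2-S\,\mathbf g^\top\Sigma\mathbf g\big)\le0 .$$
As $\liminf_{t\uparrow T_1}\Psi_t\ge0$, we get $\zeta\ge-z>-1$. With Lemma 5.4, this gives
$$\zeta=1\quad\text{and}\quad \mathbf g=\frac\ell S\,(L,M)^\top\qquad\text{on }\mathcal C . \tag{6.7}$$

**Step 4: $\int_a^{T_1}\nu>0$ for all $a<T_1$.** First, if $T_1<T$, then $\Sigma_{T_1}=0$. Indeed, otherwise $\Sigma=\operatorname{diag}(0,\Sigma_{22})$ with $\Sigma_{22}>0$ on an interval after $T_1$. There $\ell=0$ and $dN\,e_2=0$. Differentiating (6.2) gives $\kappa\Gamma_{12}=0$ a.e., while $\Gamma_{12}=-\Gamma_{22}/K<0$. This is impossible, as $K$ is strictly decreasing.

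Next we claim that
$$\Gamma(T_1-)\text{ invertible}\ \Longrightarrow\ \ell(T_1-)=0 . \tag{6.8}$$
In this case $\Sigma_{T_1}=0$ also when $T_1=T$. So $\Sigma_t/(T_1-t)$ tends to the left limit of $\mathbf v\mathbf v^\top-e_2e_2^\top$. This matrix is positive semidefinite and has determinant $-\ell(T_1-)^2$, which proves (6.8).

Now suppose that $\nu=0$ a.e. on $(a,T_1)$. Then $\Gamma$ is nondecreasing there, so (6.8) applies, and $\Gamma_{12}(T_1-)<0$ by (6.2). By (6.5), $\ell<0$ just before $T_1$. By (6.6), $M>0$ there, which contradicts Step 1.

**Step 5: $\ell\ge0$ on $\mathcal C$.** Consider a component of $\{\ell<0\}$, with endpoints $a<b$. On it, $\tilde M$ is strictly decreasing. So $M<0$ on $(a,b)$, $b<T_1$, and $\ell_b=0$. By (6.1), $\zeta>0$ there, so $h$ is strictly decreasing.

Suppose that $s\in(a,b)$ is a contact time. Then $g_2(s)>0$ by (6.7), and $g_1(s)<0$ by (6.2).

*Case $h_s\ge0$.* Then $h>0$ on $[a,s)$, so $a>0$ and $\ell_a=0$. Since $\tilde\ell$ cannot decrease outside $\mathcal C$, we have $a\in\mathcal C$, and $\mathbf g_a=0$ by (6.7). Now (6.3) gives $g_1(s)\ge0$, a contradiction.

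*Case $h_s<0$.* Then (6.3) gives $g_1(b)<0$, so $g_2(b)=-K_bg_1(b)>0$. By (6.7), $b\notin\mathcal C$. Let $u$ be the next contact time, which exists by Step 4. Both $\tilde\ell$ and $g_2$ are nondecreasing on $[b,u]$, so $\ell_u\ge0$ and $g_2(u)>0$. This contradicts (6.7) and Step 1.

It follows that $\ell\ge0$ on $[t_0,T_1)$. The set $\{\ell<0\}$ is empty or an interval containing $0$, on which $h\le0$. Moreover $g_2\le0$ on $\mathcal C$. Outside $\mathcal C$, $g_2$ increases strictly until the next contact time, so it is negative there.

**Step 6: $T_1=T$.** Suppose that $T_1<T$. By (5.3) and (6.8), $\ell(T_1-)=0$. By (3.3), $\rho_*:=\rho(T_1-)>0$. Also $\tilde\ell/\ell$, understood as the positive factor defining $\tilde\ell$, has a positive limit at $T_1$.

For $t$ close to $T_1$, let $s$ be the last maximizer of $\tilde\ell$ on $[t,T_1)$. It exists because $\int_t^{T_1}\ell^2=S_t>0$. It lies in $\mathcal C$ by Step 2. On $[s,T_1)$ we have $0\le\ell\le(1+o(1))\ell_s$ as $t\uparrow T_1$. Therefore
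$$h_s\ell_s=-\ell_s\,\frac{\int_s^{T_1}\ell\rho}{\int_s^{T_1}\ell^2}\le-\rho_*+o(1).$$
So $\zeta_s\le o(1)$, which contradicts (6.7).

**Step 7: Strict inequalities.** On $[t_0,T)$, (6.2) gives $Kg_1\ge\Delta\ell\ge0$. Suppose that $\ell_s=0$ at some $s\in\mathcal C$, so that $\mathbf g_s=0$.

If $h_s\le0$, we use the local bounds $(h^+)'\le Cg_1$ and $g_1'\le Ch^+$ after $s$. Gronwall's lemma gives $g_1=\ell=0$ on $[s,T)$. Then $M_s=0$ by (6.6), whereas $M_s=S_s(K_sh_s-1)<0$.

If $h_s>0$, then just before $s$ we have $\ell\ge0$ and $g_2\le0$ by Step 5, and $g_1\le0$ by (6.3). By (6.2), $\mathbf g=0$ there. Then (6.3) gives $\nu=\kappa=0$ a.e. on an interval, which is impossible.

Thus $\ell>0$ on $\mathcal C$, and hence on $[t_0,T)$. By (6.6), $M<0$ on this interval, so $g_2<0$ on $\mathcal C$ as well. Consequently $\gamma_t=\gamma$ a.e., and the relaxed solution solves (3.2)–(3.4). Finally $\lambda=R-g_2>0$. The claims on $q$ and $\sqrt D$ follow from Lemma 5.4 and Step 3. ∎

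Any solution as in Lemma 3.1 is a relaxed solution, so all the facts above apply to it.

### 6.2. Proof of Theorem 3.2

**Step 1: The filter.** The process $y=(\Xi-\hat\Xi,\eta)^\top$ solves the linear equation
$$dy=Ay\,dt-\begin{pmatrix}\ell\\q\end{pmatrix}dZ,\qquad A=\begin{pmatrix}-\ell^2/S&-\ell q\\0&-q^2/2\end{pmatrix}.$$
The coefficients are locally bounded, so there is a unique strong solution on $[0,T)$. It is centered Gaussian. Its covariance solves $V'=AV+VA^\top+(\ell,q)^\top(\ell,q)$, and substitution shows that $V=\operatorname{diag}(S,1)$.

Hence $\mathbb E[y_t\theta_t]=(\ell_t,q_t)^\top$, and Itô's formula gives $\frac d{dt}\mathbb E[y_tY_t]=A_t\,\mathbb E[y_tY_t]$. So $\mathbb E[y_tY_t]=0$, and then $\mathbb E[y_tY_s]=0$ for $s\le t$.

The pair $(y,Y)$ is Gaussian and independent of the news. Thus $y_t$ is independent of $\mathcal F_t^{Y,G}$. The strategy is inconspicuous, and $Y$ is an $\mathcal F^{Y,G}$-Brownian motion.

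**Step 2: The position.** Almost everywhere, $(\sqrt D)'=\frac12q(1+\zeta)$ and $q\sqrt D=1-\zeta$. So
$$d(\sqrt D\,\eta)=\zeta q\eta\,dt-(1-\zeta)\,dZ .$$
Using (3.5) and $r=h\ell+1-\zeta$, we find
$$d\big(h(\Xi-\hat\Xi)+\sqrt D\,\eta\big)=\zeta\theta\,dt-h\ell\,dY-(1-\zeta)\,dZ=\theta\,dt-r\,dY=d(H-\hat H).$$
The initial values agree, which proves (3.7). The conditional law of $(\Xi,H_t)$ follows.

**Step 3: Admissibility and optimality.** The processes $H=\beta+Y-Z$, $\hat\Xi$ and $\hat H$ are Gaussian with bounded means and variances, and they converge at $T$.

We have $\langle X^*\rangle=0$ and $\nu(\mathbf n^\top x)^2=\nu D\eta^2=0$. Identity (4.1), which holds on $[0,T)$ without any admissibility assumption, shows that $U$ converges at $T$. Hence $\int H\,dP$ converges, and $X^*$ is admissible.

Since $\mathbb E[x_T^\top\Gamma_Tx_T]=\operatorname{tr}(\Sigma_T\Gamma_T)=0$, we have $\Pi=0$. By Proposition 4.1, $X^*$ is optimal.

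**Step 4: Rationality.** As $\hat H$ is an $\mathcal F^{Y,G}$-martingale, $\mathbb E[H_s\mid\mathcal F_t^{Y,G}]=\hat H_t$ for $s\ge t$. The right side of (2.1) is therefore $\hat\Xi_t-G_t-K_t\hat H_t=P_t$. ∎

### 6.3. Proof of Theorem 3.4

**(1)** The dynamics follow from Definition 2.1. By (3.3) and (5.1),
$$\mathbf k^\top\Sigma\mathbf k=\mathbf v^\top\Gamma\Sigma\Gamma\mathbf v\le\operatorname{tr}(\Sigma\Gamma)\,\mathbf k^\top\mathbf v\le\mathbf k^\top\mathbf v\int_t^T\mathbf k^\top\mathbf v .$$
Since $\mathbf v\in L^2$, we get $\int_t^T\mathbf k^\top\Sigma\mathbf k\le\frac12\big(\int_t^T\mathbf k^\top\mathbf v\big)^2=o(T-t)$. So $\Sigma_T\mathbf k_T=0$. This means that $\mathbf k_T^\top x_T=0$, which is the formula for $P_T$.

**(2)** Suppose that $S_T>0$. Then $K_Th_T=1$ by (1), so $h>0$ near $T$. We know that $g_1>0$ on $[t_0,T)$, and (6.3) gives $g_1'\ge-\gamma K_0g_1$ near $T$. Hence $|\Gamma_{12}|\le1-c$ near $T$, for some $c\in(0,1)$.

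At a contact time $t$, (3.5) gives $\int_t^T\zeta^2\le T-t$. For contact times close to $T$, (6.1) then yields
$$\int_t^T\frac{\ell L}S=\int_t^T(1+\zeta\Gamma_{12})\ge c\,(T-t).$$
On the other hand, $\int_t^T\ell=o(\sqrt{T-t})$, and (6.4) gives $\sup_{[t,T)}L=o(\sqrt{T-t})$. So the left side is $o(T-t)$. Contact times accumulate at $T$, and we have a contradiction.

Thus $S_T=0$. If $K_T>0$, then $\Sigma_T\mathbf k_T=0$ gives $\Sigma_T=0$.

**(3)** By Proposition 4.1 and Theorem 3.2, $X$ is optimal exactly when $\Pi=0$ a.s. The claim follows from $\lambda>0$ and the continuity of $\mathbf n^\top x$.

For the last two parts we need one more estimate. If $\ell\ge0$ on $[t,T)$, then $0\le g_1\le1$ there, by (6.2) and Lemma 3.1. From (6.4), (5.1) and Cauchy–Schwarz,
$$L_t\le\int_t^T(\ell+\gamma|\omega|)\le(1+\sqrt{\gamma\Theta})\sqrt{TS_t}. \tag{6.9}$$
We also put $f_t=\exp(\gamma\int_0^t\lambda)\in[1,e^{\gamma\Theta}]$.

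**(4)** Here $\kappa>0$ and $\kappa'\le0$ on $[0,T)$. Suppose that $(t_0,T)\setminus\mathcal C_0$ has a component $(a,b)$. Then $b<T$ and $a,b\in\mathcal C$.

On $(a,b)$ we have $\nu=0$ and $(\Gamma^{-1})'=-\gamma\mathbf r\mathbf r^\top$. Note that $S(1-\zeta)=rS-\ell\Sigma_{12}$ and $L/\Delta=(\Gamma^{-1})_{22}S-(\Gamma^{-1})_{12}\Sigma_{12}$. Using (5.4), we compute
$$(f\ell)'=-f\kappa\frac{\Gamma_{12}}\Delta\ge0,\qquad \Big(\frac L\Delta\Big)'=\gamma r(\zeta-1)S-\frac\ell\Delta,$$
$$\big(fS(1-\zeta)\big)'=f\varphi,\qquad\text{where }\ \varphi=\frac{\kappa L}\Delta-\ell^2 .$$
The function $fS(1-\zeta)$ vanishes at $a$ and $b$. It cannot be positive throughout $(a,b)$, because $\int_a^b(1-\zeta^2)=0$ and $\zeta>-1$. So it has an interior minimum at a time $t$ where $\zeta\ge1$, $\varphi=0$ and $\varphi'\ge0$.

At this time, the formulas above give
$$\frac\Delta\kappa\varphi'\le-\ell+\gamma r(\zeta-1)S\Delta+2\gamma\lambda L .$$
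We have $r\le h^+\ell$ and $\lambda=\ell(1-Kh)+K(\zeta-1)$. By (6.1), $0\le(\zeta-1)S\Delta\le KL$. Therefore
$$\frac\Delta\kappa\varphi'\le-\ell+2\gamma\ell\,(1+K|h|)L+2\gamma K(\zeta-1)L . \tag{6.10}$$

Since $h^2S\le\Sigma_{22}\le\sigma_\beta^2+T$, the estimate (6.9) gives $(1+K|h|)L\le(1+\sqrt{\gamma\Theta})\,\Theta$.

For the last term, $\varphi\ge-\ell^2$ and the monotonicity of $f\ell$ give
$$f_tS_t(\zeta_t-1)\le\int_a^tf\ell^2\le T(f_t\ell_t)^2 .$$
Also $\ell L\le S$ at $t$ by (6.1), and $K_0T\le\Theta$. Hence $K(\zeta-1)L\le\Theta e^{\gamma\Theta}\ell$.

The right side of (6.10) is thus at most
$$\ell\Big(-1+2\gamma\Theta\big(1+\sqrt{\gamma\Theta}+e^{\gamma\Theta}\big)\Big),$$
which is negative when $\gamma\Theta\le1/6$. This contradicts $\varphi'\ge0$, so $\mathcal C_0=[t_0,T)$.

By (3), every optimal strategy has $\mathbf n^\top x=0$ on this interval. As $\zeta=1$ there, we get $0=d(\mathbf n^\top x)=dX-\frac\ell S(\Xi-\hat\Xi)\,dt$.

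**(5)** Section 6.2 gives $\operatorname{Cov}(\theta_t,\Xi)=\ell_t$, which is the first claim. For the second, suppose that $\ell_0\ge0$, so that $\ell\ge0$ on $[0,T)$. We bound $\sigma_\Xi$ from below. The constants in this argument do not depend on $\sigma_\Xi$ or on the chosen solution.

We have $-M_0=\sigma_\Xi^2(1-g_1(0))\le\sigma_\Xi^2$. As $|g_2|\le K_0$, the exponent in (6.6) is bounded uniformly in $\sigma_\Xi$. Integrating (6.6) gives
$$\int_0^TK\ell\le C\sigma_\Xi^2 . \tag{6.11}$$

Since $L_0=\sigma_\Xi^2\Gamma_{11}(0)$, the bounds (6.9) and (5.2) give $\Gamma_{11}\le C/\sigma_\Xi$. On $[0,t_0]$, equation (5.4) yields
$$\Big(\frac{f\ell}K\Big)'=\frac{f\kappa}{K^2}(\Gamma^{-1})_{11}\ge\frac{\kappa}{K^2\,\Gamma_{11}}\ge c\,\sigma_\Xi\Big(\frac1K\Big)' .$$
So $\ell\ge c\,\sigma_\Xi(1-K/K_0)$ on $[0,t_0]$, and (6.11) gives
$$\int_0^{t_0}K\Big(1-\frac K{K_0}\Big)dt\le C\sigma_\Xi . \tag{6.12}$$

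It remains to bound $t_0$ from below. By (5.3), $\Gamma_{22}\ge c$ on $[0,T/2]$. By (6.1) and $\ell M\le0$, we have $-1<\zeta\le K/\Gamma_{22}\le C$ there. Since $\sigma_\beta^2=\int_0^{t_0}(\zeta^2-1)$, it follows that $t_0\ge c$. As $K$ is strictly decreasing, (6.12) bounds $\sigma_\Xi$ below by a positive constant. ∎

## References

[Bac92] K. Back. Insider trading in continuous time. *Review of Financial Studies*, 5(3):387–409, 1992.

[Bar02] S. Baruch. Insider trading and risk aversion. *Journal of Financial Markets*, 5(4):451–464, 2002.

[BCDF+18] K. Back, P. Collin-Dufresne, V. Fos, T. Li, and A. Ljungqvist. Activism, strategic trading, and liquidity. *Econometrica*, 86(4):1431–1463, 2018.

[BD21] W. Barger and R. Donnelly. Insider trading with temporary price impact. *International Journal of Theoretical and Applied Finance*, 24(2):2150006, 2021.

[BE23] S. Bose and I. Ekren. Kyle–Back models with risk aversion and non-Gaussian beliefs. *Annals of Applied Probability*, 33(6A):4238–4271, 2023.

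[CEN25] R. Chhaibi, I. Ekren, and E. Noh. Solvability of the Gaussian Kyle model with imperfect information and risk aversion. arXiv:2501.16488, 2025.

[CENV22] R. Chhaibi, I. Ekren, E. Noh, and L. Vy. A unified approach to informed trading via Monge–Kantorovich duality. arXiv:2210.17384, 2022.

[Cho03] K.-H. Cho. Continuous auctions and insider trading: uniqueness and risk aversion. *Finance and Stochastics*, 7(1):47–71, 2003.

[CKL23] J. H. Choi, H. Kwon, and K. Larsen. Trading constraints in continuous-time Kyle models. *SIAM Journal on Control and Optimization*, 61(3):1494–1512, 2023.

[CS10] R. Caldentey and E. Stacchetti. Insider trading with a random deadline. *Econometrica*, 78(1):245–283, 2010.

[ENV26] I. Ekren, E. A. Nikitopoulos, and L. Vy. Multidimensional stochastic liquidity in Kyle's model of informed trading. arXiv:2607.10934, 2026.

[Fan72] K. Fan. A minimax inequality and applications. In *Inequalities III*, pages 103–113. Academic Press, 1972.

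[Hag79] W. W. Hager. Lipschitz continuity for constrained processes. *SIAM Journal on Control and Optimization*, 17(3):321–338, 1979.

[KS91] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

[Kyl85] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6):1315–1335, 1985.

[Vay01] D. Vayanos. Strategic trading in a dynamic noisy market. *Journal of Finance*, 56(1):131–171, 2001.
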